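# A Sharp Speed Limit for Learning and Mitigating Drifting Pauli Noise in Parametrized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast Pauli noise may drift before error mitigation becomes infeasible. Let $v$ be the sum, over all Pauli–Lindblad rates of a circuit, of the largest change of that rate between consecutive shots. For circuits whose individual gates are weakly noisy, the threshold is exactly $v=\pi$. When $v<\pi$, every stationary drift admits an unbiased estimator whose overhead is independent of circuit size. Unknown adversarial drift can also be mitigated, with polynomially many shots and in polynomial time for bounded total noise, and a parametrized circuit can be trained on its noiseless loss. When $v>\pi$, there is a drift under which every protocol needs exponentially many shots in the number of qubits, although the expected number of faults per shot is below $v$. At every positive speed below the threshold, an adaptive inverse can be exponentially cheaper than every predetermined inverse. The upper bounds combine an exponential tilt of the drift with a dimension-free Bézout theorem.

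## 1 Introduction

Probabilistic error cancellation (PEC) removes known, static Pauli–Lindblad noise of total rate $B$ with $O(e^{4B}/\varepsilon^2)$ shots [2, 3]. This cost does not depend on circuit size. It underlies the rule of thumb that mitigation is affordable whenever a shot suffers only a few faults.

Hardware noise is not static. Kim et al. [4] observe large fluctuations and ask how shot-to-shot variation affects mitigation. Naved, Xie, Szpankowski and Grama [1] propose to update the inverse noise while a parametrized quantum circuit (PQC) is being trained, arguing that a predetermined inverse cannot follow rapidly changing noise. Their analysis treats fixed noise, and their evidence for drift is numerical. Two questions remain. How fast a drift can any adaptive method handle? How much can adaptation gain?

The difficulty is that the rates cannot be tracked. One shot reveals a few faults, while every rate may change before the next shot. Inverting the time-averaged noise avoids tracking, but existing guarantees require a total error probability below $1/2$, or a factorization into independent weak sources [5, 6].

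**Main Contributions:** We answer both questions in the gate-noise model of [1], with weak gates and time-dependent rates.

- Below speed $\pi$, stationary drift can be cancelled exactly with overhead $e^{O(1+B)}$ (Theorem 3.1). Unknown adversarial drift can be mitigated with polynomial resources (Theorem 3.2).
- Above speed $\pi$, the worst-case cost is exponential in the number of qubits, at constant $B$ and for all protocols (Theorem 3.3).
- Adaptation can give an exponential advantage however slow the drift is (Corollary 3.4), and it permits training at every speed below $\pi$ (Corollary 3.5).

Section 2 fixes notation and Section 3 states the results. Section 4 gives two examples. Sections 5 and 6 discuss related work and limitations. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Parameterized Quantum Circuits and Fault Patterns

A PQC has gates $U_1,\dots,U_L$, each acting on at most two qubits. A gate is either constant or a rotation $e^{i\theta_lP}$ about a Pauli string $P$. The input is a state $\rho$, and the observable $\mathcal M$ has eigenvalues $\pm1$.

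A *pattern* $e$ assigns to each gate a Pauli operator on its support, up to phase. Patterns form an abelian group $G$. Let $|e|$ be the number of non-identity components of $e$, and let $G_d=\{e:|e|\le d\}$. List the patterns of weight one as $b_1,\dots,b_m$, and let $\mathcal K_l$ index those at gate $l$. Then $3L\le m\le15L$ and $|G_d|\le(m+1)^d$.

We work in the commutative Banach algebra $\mathcal A=\ell^1(G)$, with convolution as product, unit $1$, and norm $\|\cdot\|$. Let $F(e)$ be the noiseless expectation of $\mathcal M$ when each component of $e$ is inserted after its gate. Extend $F$ linearly, so that $|F(a)|\le\|a\|$. The ideal value is $F(1)$.

### 2.2 Noise Model

Under Pauli–Lindblad rates $\lambda\in\mathbb R_{\ge0}^m$, each $b_k$ is applied an independent $\mathrm{Poisson}(\lambda_k)$ number of times. The fault pattern therefore has law

$$\mu_\lambda=\exp\Big(\sum_k\lambda_k(b_k-1)\Big)=\prod_l\mu_{\lambda,l},$$

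where $\mu_{\lambda,l}$ is the factor of gate $l$. Put $s_l=\sum_{k\in\mathcal K_l}\lambda_k$.

A *shot* uses each gate at most once, and shot $t$ has rates $\lambda(t)$. Given the rates, faults in different shots are independent. A *data shot* runs the circuit on $\rho$ with a chosen pattern $u$ inserted. Its outcome $o\in\{\pm1\}$ has mean $F(u\mu_{\lambda(t)})$. The input $\rho$ is accessible only through data shots.

### 2.3 Adaptive Inverse Rules

A *calibration shot* tests each gate once. For gate $l$, draw a uniformly random Pauli $Q$ on its support. Prepare a $+1$ eigenstate of $U_l^\dagger QU_l$, apply the gate, and measure $Q$. For Clifford gates, and for rotations set to angle zero, product states suffice.

The gate is *flagged* if the outcome is $-1$. The *record* $\omega\in G$ has component $Q$ at flagged gates and the identity elsewhere.

Let $\chi(Q,P)=\pm1$ be the commutation sign. Define $\xi_l(\omega)=-2\sum_P\chi(Q,P)P$ at a flagged gate, where $P$ ranges over the Paulis at that gate, and $\xi_l(\omega)=0$ otherwise. If the fault is $e_l$, then

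$$\xi_l=\sum_P\chi(Q,P)\big(\chi(Q,e_l)-1\big)P,$$

whose average over $Q$ is $e_l-1$. Given $\lambda$, the $\xi_l$ are independent and gate $l$ is flagged with probability at most $s_l$. Hence

$$\mathbb E\,\xi_l=\mu_{\lambda,l}-1,\qquad\|\xi_l\|\le32,\qquad\mathbb E\,R^{|\omega|}\le e^{R\|\lambda\|_1}\quad(R\ge1).\tag{1}$$

In particular, $\hat\mu(\omega)=\prod_l(1+\xi_l)$ has mean $\mu_\lambda$, norm at most $33^{|\omega|}$, and support in $G_{|\omega|}$.

A *rule* is a family $q=(q_\omega)$ of real elements of $\mathcal A$. To use it, calibrate at one shot and obtain $\omega$. At the next shot, insert $u$ with probability $|q_\omega(u)|/\|q_\omega\|$ and output $\|q_\omega\|\operatorname{sgn}(q_\omega(u))\,o$. If the two shots have random rates $(\lambda,\lambda')$, the output has second moment $\mathbb E\|q_\omega\|^2$ and mean $F(A(q))$, where

$$A(q)=\mathbb E[q_\omega\,\mu_{\lambda'}].\tag{2}$$

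A rule is *predetermined* if $q_\omega$ does not depend on $\omega$. Standard PEC is predetermined.

## 3 The Speed Limit

### 3.1 Problem Statement and Assumptions

The task is to estimate $F(1)$ under the following assumptions.

**Assumption 3.1 (Drift of speed $v$).** The trajectory $\lambda(1),\lambda(2),\dots$ is chosen, possibly at random, before the protocol starts. There are constants $v_k\ge0$ with $\sum_kv_k\le v$ such that, for all $t$ and $k$,

$$\|\lambda(t)\|_1\le B,\qquad|\lambda_k(t+1)-\lambda_k(t)|\le v_k.$$

**Assumption 3.2 (Weak gates).** For all $t$, $\sum_ls_l(t)^2\le\kappa$.

**Assumption 3.3.** As in [1], inserted Paulis, state preparation and measurement are noiseless, and the noise does not depend on the angles.

Assumption 3.1 allows arbitrary correlations between rates and across time. For noise spread evenly over the gates, Assumption 3.2 holds with $\kappa=O(B^2/L)$.

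### 3.2 Estimation below the Limit

#### 3.2.1 Known Drift Statistics

**Theorem 3.1.** *For every $v<\pi$ there are $\kappa(v)>0$ and $c=c(v)$ with the following property. For every stationary drift satisfying the assumptions with $\kappa\le\kappa(v)$, there is a rule $q$ such that*

$$A(q)=1,\qquad\mathbb E\|q_\omega\|^2\le e^{c(1+B)}.$$

The rule depends only on the law of the drift. It is exactly unbiased for all inputs, angles and observables. Thus $O(e^{c(1+B)}/\varepsilon^2)$ independent repetitions give accuracy $\varepsilon$, whatever the size of the circuit.

The proof uses the record in two ways. Pauli insertions cancel the noise of the calibration shot in expectation, leaving the increment $\lambda'-\lambda$. Scalar weights then tilt the law of this increment. Stationarity forces the tilted increment to be almost one-sided in any prescribed direction, so its phases occupy an arc shorter than $\pi$ and cannot cancel. A Bézout identity combines the different tilts into one inverse.

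#### 3.2.2 Estimation Algorithm for Unknown Drift

Past data need not predict an adversarial drift. Algorithm 1 therefore chooses each rule after collecting the data to which it applies. Each stage leaves an explicitly known residual, which the next stage estimates.

The algorithm uses a block length $\ell$, a set $U$ of low-weight patterns, a polytope $\mathcal Q$ of rules supported on $U$, and sample sizes $N_i$. These are specified in Appendix A.3.

---

**Algorithm 1** Staged inverse learning

**Initialization:** $r_0=1$ and $J=\lceil\log_2(2/\varepsilon)\rceil$.

**For** $i=1,\dots,J$:

1. Take $N_i$ blocks of $\ell+1$ consecutive shots. In each block, choose $t$ uniformly among the first $\ell$ shots, calibrate at $t$ to get $\omega$, and toss a fair coin.
   - *Heads.* Draw $u$ uniformly from $U$. Draw a pattern $w$ and weight $W$ with $\mathbb E[Ww]=r_{i-1}$, by sampling the factors of $r_{i-1}$ independently. Run a data shot at $t+1$ with $uw$ inserted, and obtain $o$.
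   - *Tails.* Calibrate at $t+1$ and obtain $\omega'$.
2. Form the linear functions
$$Y(q)=\frac2{N_i}\sum_{\rm heads}|U|\,q_\omega(u)\,Wo,\qquad\hat A(q)=\frac2{N_i}\sum_{\rm tails}q_\omega\,\hat\mu(\omega').$$
3. Find $q_i\in\mathcal Q$ minimizing $\|1-\hat A(q)\|$ by linear programming. Set $Y_i=Y(q_i)$ and $r_i=r_{i-1}\big(1-\hat A(q_i)\big)$.

**Return** $\hat F=\sum_iY_i$.

---

#### 3.2.3 Sample Complexity

**Theorem 3.2.** *Let $v<\pi$, $\kappa\le\kappa(v)$ and $0<\varepsilon<1$. There are protocols that know only $v$ and $B$ about the noise and achieve $\mathbb E|\hat F-F(1)|\le\varepsilon$ for every trajectory satisfying the assumptions. For some $c=c(v)$:*

*(a) Algorithm 1 uses at most $m^{c(1+B)}\varepsilon^{-2}$ shots, and its expected running time is polynomial in this bound.*

*(b) If also $\sum_k\sup_t\lambda_k(t)\le B$, a variant with unrestricted classical computation uses at most $(me^B/\varepsilon)^c$ shots.*

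The counts include calibration and idle shots. The extra condition in (b) is the box constraint on the rates used in [1]. Under it, the shot cost of unknown drift is polynomial in the circuit size and in the cost of static PEC at total rate $B$.

### 3.3 Sample Complexity above the Limit

**Theorem 3.3.** *Fix $v\ge\pi$. For all large $n$ there are a depth-one $n$-qubit PQC, an observable, inputs $\rho_\pm$ with ideal values $\pm1$, and a stationary drift of speed $v$ with $B=v$ and $\kappa=v^2/n$, for which the following holds. Any protocol that identifies the sign with probability at least $2/3$ needs*

$$e^{\Omega(n)}\ \text{data shots if }v>\pi,\qquad\Omega(\sqrt n)\ \text{data shots if }v=\pi.$$

*This remains true if the protocol knows the drift law and both candidate inputs, chooses angles and insertions adaptively, receives all noisy output states in a perfect quantum memory, and is told $\lambda(t)$ exactly at every shot that is not a data shot.*

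By Theorems 3.1 and 3.3, a cost independent of circuit size can be guaranteed for stationary drift if and only if $v<\pi$. For predetermined inverses, no positive speed is safe.

**Corollary 3.4.** *For every $0<v<\pi$ and all large $n$, there is an $n$-qubit instance with a stationary drift of speed $v$ and $B=4$ such that an adaptive rule is unbiased with second moment $O(1)$, while every predetermined rule with bias at most $1/2$ on all inputs has second moment $e^{\Omega(n)}$.*

### 3.4 Optimization and Convergence

Let $\mathcal D=\{(\rho_i,y_i)\}$ be a data set with labels $y_i=\pm1$, and let $f_i(\theta)$ be the ideal value on $\rho_i$. The noiseless loss is $\mathcal L(\theta)=|\mathcal D|^{-1}\sum_i(y_i-f_i(\theta))^2$.

**Corollary 3.5.** *Fix $v<\pi$ and $B$, and let $\kappa\le\kappa(v)$. Under any unknown drift satisfying the assumptions, one can find $\theta$ with $\mathbb E\|\nabla\mathcal L(\theta)\|_2^2\le\varepsilon^2$ using $\mathrm{poly}(L,|\mathcal D|,1/\varepsilon)$ shots and expected time.*

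For $v>\pi$, the data set $\{(\rho_+,1),(\rho_-,-1)\}$ of Theorem 3.3 has zero noiseless loss. Yet no amount of training gives a classifier that reaches accuracy $2/3$ on a fresh example with subexponentially many shots.

## 4 Worked Examples

**Why the limit is $\pi$.** Suppose that each fault advances a counter by a quarter turn. A $\mathrm{Poisson}(s)$ number of faults multiplies the mean phase factor by $e^{s(i-1)}$, which damps it and rotates it by $s$ radians. Two noise levels that differ by $\pi$ give opposite directions, and a suitable mixture of them erases the signal.

Concretely, let $s=0$ with probability $1/(1+e^v)$ and $s=v$ otherwise. The generating function of the fault count is

$$g(z)=\mathbb E\,e^{s(z-1)}=\frac{1+e^{vz}}{1+e^v}.\tag{3}$$

Its zero $i\pi/v$ enters the unit disc as $v$ passes $\pi$. Adding a constant to $s$ does not move this zero. Hardness can therefore occur with arbitrarily small relative fluctuations.

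**An explicit rule for slow drift.** With Bell-pair calibration as in [5], the faults $e_l$ are observed directly and one may take $\xi_l=e_l-1$. Consider the rule $\prod_l(2-e_l)$. It reinserts each observed fault with probability $1/3$, with weight $-3$ if reinserted and $3$ otherwise. It needs no noise model, and its second moment is at most $e^{8B}$. For stationary drift and $\kappa\le1/20$, Lemma A.1 with $\beta=0$, together with $\mathbb E(\lambda'-\lambda)=0$, bounds its bias by

$$e^{2v}-1-2v+40e^{2v}\kappa.$$

For small $v$ this is $O(v^2+\kappa)$.

## 5 Related Work

PEC originates in [2], and sparse Pauli–Lindblad models in [3]. Time-varying noise has been approached through joint training [1], hardware stabilization [4], Bayesian adaptation [7], drift-resilient noise amplification [8], and relearning from syndrome data [9]. Govia et al. [10] bound the bias caused by an inaccurate model. To our knowledge, no threshold in the drift speed was known.

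The closest positive result is spacetime noise inversion, due to Xie, Yoshioka, Tsubouchi and Li [5], from whom we take the idea of reinserting sampled faults. They invert the averaged noise by a Neumann series when its total error probability is below $1/2$. Brillant et al. [6] apply Neumann inversion separately to independent local fluctuators. Corollary 3.4 shows that inversion of the averaged noise cannot remain efficient for general drift.

The reduction from mitigation to state discrimination is due to Takagi et al. [11] and Quek et al. [12]. For known static Pauli–Lindblad noise, no lower bound at constant accuracy can exceed $O(e^{4B})$. Theorem 3.3 is exponential in $n$ at constant $B$.

Mathematically, the lower bound is an instance of the invisible spectrum of measure algebras [13]. It rests on the large $\ell^1$ pseudospectrum of the hypercube walk, studied by Jónsson and Trefethen (see [15]); we prove the estimate we need. Compactness is an established route to norm-controlled Bézout equations [13, 14]. Our dimension-free version uses Maurey's sampling argument [16] and ultraproducts [17]. Residual refinement goes back to Halton [18].

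## 6 Discussions

The feasibility of mitigation depends on the speed of the noise as well as on its strength. Below speed $\pi$, one calibration shot before each data shot suffices, even though it cannot determine the rates.

The results have limitations. The constants $c(v)$ and $\kappa(v)$ come from compactness and are not explicit, so Theorem 3.2 is a complexity guarantee and not a practical shot budget. Unlike the method of [1], our protocols use calibration shots, and these rely on ideal preparation and measurement. The lower bound is a worst-case statement, with mixed inputs and a fluctuation shared by many qubits. We leave open whether polynomially many shots suffice at $v=\pi$, and whether Theorem 3.2(b) can be achieved in polynomial time.

# A Appendix

Appendix A.1 constructs tilted rules, and A.2 combines them into an inverse. Appendix A.3 treats unknown drift, A.4 proves the lower bounds, and A.5 proves convergence of training. Throughout, $\langle x,z\rangle=\sum_kx_kz_k$, without conjugation.

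## A.1 Tilted Rules

For $\beta\ge0$ and $\alpha\in[-\beta,\beta]^m$, define the rule

$$h_\alpha(\omega)=\prod_l\Big(1+\sum_{k\in\mathcal K_l}\alpha_k\,\xi_l[b_k]-\xi_l\Big),$$

where $\xi_l[b_k]$ is the coefficient of $b_k$ in $\xi_l(\omega)$. This element involves only flagged gates, and

$$\|h_\alpha(\omega)\|\le R^{|\omega|},\qquad R=33+32\beta.\tag{4}$$

**Lemma A.1.** *Put $w=\beta+2$ and suppose $5w^2\kappa\le1$. For a calibration shot with rates $\lambda$,*

$$\mathbb E\,h_\alpha(\omega)=e^{\langle\alpha,\lambda\rangle}\mu_\lambda^{-1}(1+\varrho),\qquad\|\varrho\|\le10w^2\kappa.$$

*Proof.* For $k\in\mathcal K_l$, let $p_k$ be the probability that the fault at gate $l$ is $b_k$. Separating exactly one Poisson event from two or more gives

$$\sum_{k\in\mathcal K_l}|p_k-\lambda_k|\le s_l(1-e^{-s_l})+s_l^2/2\le2s_l^2.$$

By (1), the $l$-th factor of $h_\alpha$ has mean

$$1+\sum_{k\in\mathcal K_l}p_k(\alpha_k+1-b_k)=1+X_l+E_l,\qquad X_l=\sum_{k\in\mathcal K_l}\lambda_k(\alpha_k+1-b_k).$$

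Here $\|X_l\|\le ws_l\le1$ and $\|E_l\|\le2ws_l^2$. Since $\|e^{-X}(1+X)-1\|\le\frac12\|X\|^2e^{\|X\|}$,

$$\|e^{-X_l}(1+X_l+E_l)-1\|\le e\,(w^2/2+2w)s_l^2\le5w^2s_l^2.$$

The factors are independent, and $\prod_le^{X_l}=e^{\langle\alpha,\lambda\rangle}\mu_\lambda^{-1}$. Multiplying gives $\|\varrho\|\le e^{5w^2\kappa}-1\le10w^2\kappa$. ∎

For the rest of A.1–A.3, fix $v<\pi$ and set

$$\tau=\frac{\pi-v}2,\qquad\beta=\frac1\tau\ln\frac{8e^{4v}}{\sin(\tau/2)},\qquad\delta=\frac{e^{-2v}\sin(\tau/2)}2.$$

Call a random pair $(\lambda,\lambda')$ *admissible* if both vectors satisfy the bounds $B$ and $\kappa$, the increment $x=\lambda'-\lambda$ satisfies $|x_k|\le v_k$, and

$$\mathbb E\,e^{\langle\alpha,\lambda'\rangle}\le2Z_\alpha\quad\text{for all }\alpha\in[-\beta,\beta]^m,\qquad Z_\alpha:=\mathbb E\,e^{\langle\alpha,\lambda\rangle}.\tag{5}$$

Consecutive rates of a stationary drift are admissible. Let $\mathbb E_\alpha$ denote expectation under the density $e^{\langle\alpha,\lambda\rangle}/Z_\alpha$, and define

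$$a_\alpha(z)=\mathbb E_\alpha\,e^{\langle x,z-\mathbf 1\rangle}.$$

**Lemma A.2 (No common zero).** *For an admissible pair and any $\zeta\in\mathbb C^m$ with $\|\zeta\|_\infty\le1$, the choice $\alpha=\beta\operatorname{Im}\zeta$ gives $|a_\alpha(\zeta)|\ge\delta$.*

*Proof.* The number $e^{\langle x,\zeta-\mathbf 1\rangle}$ has modulus in $[e^{-2v},e^{2v}]$ and phase $\phi=\langle x,\operatorname{Im}\zeta\rangle\ge-v$. Condition (5) says that $\mathbb E_\alpha e^{\beta\phi}\le2$. By Markov's inequality,

$$p:=\mathbb P_\alpha(\phi>\tau)\le2e^{-\beta\tau}=\tfrac14e^{-4v}\sin(\tau/2).$$

The interval $[-v,\tau]$ has length $\pi-\tau$. If $\phi_0$ is its midpoint, then $\cos(\phi-\phi_0)\ge\sin(\tau/2)$ on it. Therefore

$$\operatorname{Re}\big(e^{-i\phi_0}a_\alpha(\zeta)\big)\ge(1-p)e^{-2v}\sin(\tau/2)-pe^{2v}\ge\delta.\qquad∎$$

## A.2 A Dimension-Free Bézout Theorem

Let $\mathcal W_m$ be the Banach algebra of power series in $z_1,\dots,z_m$, normed by the sum of the absolute values of the coefficients. Given $v_k\ge0$ with $\sum_kv_k\le v$, a *mixture* is a series $\mathbb E\,e^{\langle x,z-\mathbf 1\rangle}$, where $x$ is a random point of the box $\prod_k[-v_k,v_k]$. A mixture has real coefficients and norm at most $e^{2v}$.

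**Theorem A.3.** *There is an integer $C\ge1$, depending only on $v$ and $\delta$, with the following property. Let $\mathcal F$ be a family of mixtures over one such box, in any dimension. Suppose that for every $\zeta$ with $\|\zeta\|_\infty\le1$, some $a\in\mathcal F$ has $|a(\zeta)|\ge\delta$. Then there are finitely many $a_j\in\mathcal F$ and real polynomials $g_j$ such that*

$$\deg g_j\le C,\qquad\sum_j\|g_j\|\le C,\qquad\Big\|1-\sum_jg_ja_j\Big\|\le\frac1{16}.$$

*Proof.* Suppose not. For each $n\ge1$, choose a dimension $m_n$, weights $v_{n,k}$ and a family $\mathcal F_n$ for which $C=n$ fails. Variables of weight zero do not occur in mixtures, so we may assume $v_{n,k}>0$.

Consider the bounded sequences $(f_n)$ with $f_n\in\mathcal W_{m_n}$, normed by $\sup_n\|f_n\|$. Let $\mathfrak W$ be the closure of the set of bounded sequences of polynomials of uniformly bounded degree. This is a commutative unital Banach algebra. It contains every sequence of mixtures, because truncating a mixture at degree $d$ changes it by at most $e^v\sum_{j>d}v^j/j!$.

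We show that no character $\varphi$ of $\mathfrak W$ vanishes on all of $\prod_n\mathcal F_n$.

*Step 1: an ultrafilter.* The sets $S\subseteq\mathbb N$ with $\varphi(1_S)=1$ form an ultrafilter. All limits in $n$ below are taken along it. For such $S$ we have $\varphi(f)=\varphi(1_Sf)$, so

$$|\varphi(f)|\le\lim\|f_n\|.\tag{6}$$

In particular, $\varphi$ maps a bounded scalar sequence to its limit.

*Step 2: on linear forms, $\varphi$ is an evaluation.* Give $\mathbb C^{m_n}$ the Hilbert norm $\|x\|_H^2=\sum_k|x_k|^2/v_{n,k}$. Then $\|x\|_1\le\sqrt v\,\|x\|_H$, and every $x$ with $|x_k|\le v_{n,k}$ has $\|x\|_H\le\sqrt v$.

By (6), the map $(x_n)\mapsto\varphi\big((\langle x_n,z\rangle)_n\big)$ is a bounded linear functional on the ultraproduct of these spaces. An ultraproduct of Hilbert spaces is a Hilbert space [17]. The Riesz theorem therefore gives $\zeta_n\in\mathbb C^{m_n}$ such that

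$$\varphi\big((\langle x_n,z\rangle)_n\big)=\lim\langle x_n,\zeta_n\rangle\tag{7}$$

for every sequence with $\sup_n\|x_n\|_H<\infty$.

Take $x_{n,k}=v_{n,k}\overline{\zeta_{n,k}}/|\zeta_{n,k}|$ where $|\zeta_{n,k}|>1$, and $x_{n,k}=0$ elsewhere. Then (6) and (7) give

$$\lim\sum_kv_{n,k}\,(|\zeta_{n,k}|-1)_+=0.$$

Project each coordinate of $\zeta_n$ onto the closed unit disc. This preserves (7) for all sequences of points of the boxes. Since $\varphi$ is continuous and multiplicative, such sequences satisfy

$$\varphi\big((e^{\langle x_n,z-\mathbf 1\rangle})_n\big)=\lim e^{\langle x_n,\zeta_n-\mathbf 1\rangle}.\tag{8}$$

*Step 3: extension to mixtures.* Expand over ordered tuples:

$$e^{\langle x,z-\mathbf 1\rangle}=\sum_{j\ge0}\frac1{j!}\sum_{k_1,\dots,k_j}e^{-\langle x,\mathbf 1\rangle}x_{k_1}\cdots x_{k_j}\;z_{k_1}\cdots z_{k_j}.$$

The random coefficient of each tuple is bounded by $e^vv_{k_1}\cdots v_{k_j}$. Replacing its expectation by an average of $M$ independent samples causes a mean error of at most this bound divided by $\sqrt M$. Summing over tuples shows that every mixture lies within $e^{2v}/\sqrt M$ of an average of $M$ exponentials from the same box.

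Both $\varphi$ and evaluation at $\zeta_n$ are contractive. Applying (8) to each of the $M$ terms gives, for any sequence of mixtures,

$$\big|\varphi((a_n)_n)-\lim a_n(\zeta_n)\big|\le2e^{2v}/\sqrt M.$$

As $M$ is arbitrary, the two quantities are equal. Choosing $a_n\in\mathcal F_n$ with $|a_n(\zeta_n)|\ge\delta$ gives $\varphi((a_n)_n)\ne0$.

*Step 4: conclusion.* Every proper ideal of a commutative unital Banach algebra lies in the kernel of a character. Hence the ideal generated by $\prod_n\mathcal F_n$ contains $1$. That is, $1=\sum_jg^{(j)}a^{(j)}$, a finite sum with $g^{(j)}\in\mathfrak W$ and $a^{(j)}\in\prod_n\mathcal F_n$.

Approximate the $g^{(j)}$ by sequences of uniformly bounded degree, so that the sum changes by at most $1/16$. Taking real parts of their coefficients does not increase the error. The resulting degrees and norms are bounded independently of $n$. This contradicts the choice of $\mathcal F_n$ for large $n$. ∎

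Set $\kappa(v)=\big(160\,Ce^{2v}(\beta+2)^2\big)^{-1}$.

**Proposition A.4.** *If $\kappa\le\kappa(v)$, every admissible pair has a rule $q^0=\sum_j\tilde g_jh_{\alpha_j}$, with real $\tilde g_j$ supported on $G_C$ and $\alpha_j\in[-\beta,\beta]^m$, such that*

$$\sum_j\|\tilde g_j\|\le Ce^{\beta B},\qquad\|1-A(q^0)\|\le\frac18.$$

*Proof.* The substitution $z_k\mapsto b_k$ is a contractive homomorphism from $\mathcal W_m$ to $\mathcal A$. Moreover, $\mu_\lambda^{-1}\mu_{\lambda'}=e^{\langle x,b-\mathbf 1\rangle}$ has norm at most $e^{2v}$. Lemma A.1 and (2) therefore give

$$\big\|A(h_\alpha)/Z_\alpha-a_\alpha(b)\big\|\le10e^{2v}(\beta+2)^2\kappa\le\frac1{16C}.$$

By Lemma A.2, Theorem A.3 applies to the family $\{a_\alpha\}$ and yields $g_j$ and $\alpha_j$. Put $\tilde g_j=g_j(b)/Z_{\alpha_j}$. The total error is at most $1/16+1/16$, and the norm bound follows from $Z_\alpha\ge e^{-\beta B}$. ∎

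*Proof of Theorem 3.1.* By the Neumann series, $A(q^0)$ has a real inverse of norm at most $8/7$. The rule $q_\omega=A(q^0)^{-1}q^0_\omega$ satisfies $A(q)=1$. By (1) and (4),

$$\mathbb E\|q_\omega\|^2\le(8C/7)^2e^{(2\beta+R^2)B}.\qquad∎$$

## A.3 Sample Complexity for Unknown Drift

This section proves Theorem 3.2. We condition on the trajectory. Implied constants depend only on $v$.

### A.3.1 Parameters and Reduction to One Stage

Take $\ell=\lceil e^{2\beta B}\rceil$. Within a block,

$$\sum_{t=1}^\ell e^{\langle\alpha,\lambda(t+1)\rangle}\le\sum_{t=1}^\ell e^{\langle\alpha,\lambda(t)\rangle}+e^{\beta B}\le2\sum_{t=1}^\ell e^{\langle\alpha,\lambda(t)\rangle}.$$

So $(\lambda(t),\lambda(t+1))$ is admissible when the block is uniform within a stage and $t$ is uniform as in the algorithm. Let $A$ be the map (2) for this pair.

Choose an integer $d=O(1+B)$ with $Ce^{\beta B}2^{-d}e^{2RB}\le1/8$, and put $K=\lceil Ce^{\beta B}R^d\rceil$. Let $U=G_{d+C}$. Let $\mathcal Q$ consist of the rules supported on $U$ that satisfy $\|q_\omega\|\le K$ and vanish for $|\omega|>d$.

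Truncate the rule of Proposition A.4 by setting $q^*_\omega=q^0_\omega\mathbf 1\{|\omega|\le d\}$. Using (1), (4) and $\mathbf 1\{|\omega|>d\}\le2^{|\omega|-d}$, we obtain

$$q^*\in\mathcal Q,\qquad\|1-A(q^*)\|\le1/4.\tag{9}$$

Let $\gamma_i$ be the product of the norms of the factors of $r_i$. Then $\|r_i\|\le\gamma_i$, and sampling the factors gives $|W|=\gamma_i$. Suppose that stage $i$ produces $Y_i$ and $\hat A_i=\hat A(q_i)$ such that, conditionally on earlier stages,

$$\mathbb E\|1-\hat A_i\|\le\tfrac12,\qquad\mathbb E\big|Y_i-F(r_{i-1}\hat A_i)\big|\le\gamma_{i-1}\eta_i,\tag{10}$$

where $\eta_i=2^{i/2}\varepsilon/10<1$. Then $\mathbb E\gamma_i\le2^{-i}$. Since $r_{i-1}\hat A_i=r_{i-1}-r_i$, the sum telescopes:

$$\mathbb E|\hat F-F(1)|\le2^{-J}+\sum_{i=1}^J2^{1-i}\eta_i\le\varepsilon.$$

Also $\sum_i\eta_i^{-2}\le100/\varepsilon^2$. It remains to achieve (10) with $m^{O(1+B)}\eta_i^{-2}$ blocks for part (a), and with $(me^B/\eta_i)^{O(1)}$ blocks for part (b). We drop the stage index and write $r,\gamma,\eta,N$.

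### A.3.2 Proof of Part (a)

*Second inequality of (10).* For a fixed rule $q$, the difference $\Delta(q)=Y(q)-F(r\hat A(q))$ is an average of $N$ independent block terms. Each has mean zero. Indeed, given $t$ and $\omega$, both contributions have mean $F(rq_\omega\mu_{\lambda(t+1)})$.

Every $q\in\mathcal Q$ is a combination of at most $|U|^2$ coordinate rules, with coefficients bounded by $K$. For a coordinate rule, (1) bounds the second moment of a block term by $4\gamma^2(|U|^2+e^{33^2B})$. By linearity,

$$\mathbb E\sup_{q\in\mathcal Q}|\Delta(q)|\le2\gamma K|U|^2\sqrt{\frac{|U|^2+e^{33^2B}}N}.$$

This is at most $\gamma\eta$ for $N=m^{O(1+B)}\eta^{-2}$. The bound is uniform, so it covers the data-dependent choice of $q$.

*First inequality of (10).* We have $\mathbb E\hat A(q^*)=A(q^*)$. Choose $d'=O(1+B)$ with $2K2^{-d'}e^{66B}\le1/8$, and split $\hat A(q^*)$ according to whether $|\omega'|>d'$.

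By (1), the part with $|\omega'|>d'$ deviates from its mean by at most $1/8$ in expected norm. The other part is an average of independent vectors supported on $G_{d+C+d'}$, each of norm at most $2K33^{d'}$. By Cauchy–Schwarz, its expected deviation is at most

$$2K33^{d'}\sqrt{|G_{d+C+d'}|/N},$$

which is at most $1/8$ once $N\ge m^{O(1+B)}$. With (9), this gives $\mathbb E\|1-\hat A(q^*)\|\le1/2$. The minimizer does at least as well.

*Running time.* The linear program has size polynomial in $|U|$, $\log K$, $N$ and $\sum_{\rm tails}16^{|\omega'|}$. By (1), every fixed moment of $16^{|\omega'|}$ is $e^{O(B)}$. The expected time is therefore polynomial in the shot bound. ∎

### A.3.3 Proof of Part (b)

We use a smaller class of rules and replace $\hat A$ by a fitted model.

*Rules.* Let $\mathcal H$ consist of the rules $\omega\mapsto g\,h_\alpha(\omega)\mathbf 1\{|\omega|\le d\}$ with $g\in G_C$ and $\alpha\in\{\pm\beta\}^m$. Let $\mathcal Q'$ consist of their real combinations with total absolute coefficient at most $Ce^{\beta B}$. Since $h_\alpha$ is affine in each $\alpha_k$, it is a convex combination of its values at the vertices of the cube. Hence $q^*\in\mathcal Q'\subseteq\mathcal Q$.

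For $|\omega|\le d$, replace $U$ in the algorithm by the set of patterns with at most $C$ non-identity components outside the flagged gates. This set has at most $(m+1)^C16^d$ elements and supports $q_\omega$ for all $q\in\mathcal Q'$. Blocks with $|\omega|>d$ contribute zero to $Y$. Since $\ln|\mathcal H|=O(m)$, Hoeffding's inequality and a union bound over $\mathcal H$ give

$$\mathbb E\sup_{q\in\mathcal Q'}|Y(q)-F(rA(q))|\le\gamma\,(me^B)^{O(1)}/\sqrt N.\tag{11}$$

*Model.* Let $P$ be the law of the two records $(\omega,\omega')$ under the admissible pair of the stage. Then

$$A(q)=\sum_{\omega,\omega'}P(\omega,\omega')\,q_\omega\,\hat\mu(\omega').\tag{12}$$

Put $\bar s_l=\sup_ts_l(t)$, so that $\sum_l\bar s_l\le B$. At every time, a record has probability at most $\prod_{l\text{ flagged}}\bar s_l$. These bounds sum to at most $e^{15B}$. Sampling as in Step 3 of Theorem A.3 shows that $P$ is within $e^{30B}/\sqrt M$, in $\ell^1$, of an average of the record laws of $M$ fixed rate pairs.

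Round all rates down to multiples of $1/(mM)$. By coupling the Poisson events, this moves the average by at most $4/M$. Let $\mathcal N$ be the set of all such rounded averages whose rate vectors have total at most $B$. The protocol knows $\mathcal N$, and

$$\operatorname{dist}(P,\mathcal N)\le\frac{e^{30B}}{\sqrt M}+\frac4M,\qquad\ln|\mathcal N|\le2mM\ln(1+mMB).$$

Let $\tilde P(S)$ be $2/N$ times the number of tails blocks with $(\omega,\omega')\in S$. Following Yatracos [19], choose $\hat P\in\mathcal N$ minimizing $\max_S|\hat P(S)-\tilde P(S)|$, where $S$ ranges over the sets $\{P_1>P_2\}$ with $P_1,P_2\in\mathcal N$. The triangle inequality gives

$$\|\hat P-P\|_1\le3\operatorname{dist}(P,\mathcal N)+4\max_S|\tilde P(S)-P(S)|.$$

By Hoeffding's inequality, the last maximum has expectation $O\big(\sqrt{\ln(2|\mathcal N|)/N}\big)$.

Define $\hat A$ by (12) with $\hat P$ in place of $P$. The moment bound in (1) holds for both laws, so Cauchy–Schwarz gives

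$$D:=\sup_{q\in\mathcal Q'}\|\hat A(q)-A(q)\|\le K\sqrt{2e^{33^2B}\,\|\hat P-P\|_1}.$$

Choose $M$ and then $N$, both of size $(me^B/\eta)^{O(1)}$, so that $\mathbb ED\le\eta/4$ and the bound (11) is at most $\gamma\eta/2$. Minimize $\|1-\hat A(q)\|$ over $\mathcal Q'$. By (9), the minimum is at most $1/4+D$, which gives the first inequality of (10). The second follows from (11) and $|F(r(\hat A(q)-A(q)))|\le\gamma D$. ∎

## A.4 Lower Bounds

Take $n$ qubits and one layer of gates $e^{i\theta_kZ_k}$. Let each qubit suffer $X$ noise at rate $s/n$, where $s\ge0$ is a bounded random variable whose law does not depend on $n$. Put

$$g(z)=\mathbb E\,e^{s(z-1)},\qquad\nu=\frac1n\sum_kX_k\in\ell^1(\mathbb F_2^n).$$

The averaged fault law is $g(\nu)$. Its Fourier coefficients $g(1-2j/n)$ are positive, so it has a real inverse. Write $\Gamma=\|g(\nu)^{-1}\|$.

**Lemma A.5.** *Suppose $g(\zeta)=0$. Then $\Gamma=e^{\Omega(n)}$ if $|\zeta|<1$, and $\Gamma=\Omega(\sqrt n)$ if $|\zeta|=1$.*

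*Proof.* Write $g(z)=(\zeta-z)h(z)$ with $h$ entire, and let $H<\infty$ be the sum of the absolute Taylor coefficients of $h$. The element $r=h(\nu)g(\nu)^{-1}$ satisfies $(\zeta-\nu)r=1$ and $\|r\|\le H\Gamma$.

Let $r_j$ be the sum of the coefficients of $r$ over strings of Hamming weight $j$. Then $\sum_j|r_j|\le\|r\|$. Summing the equation over each weight gives

$$\zeta r_0-\frac{r_1}n=1,\qquad\zeta r_j=\Big(1-\frac{j-1}n\Big)r_{j-1}+\frac{j+1}n\,r_{j+1}\quad(1\le j<n).\tag{13}$$

*Case $|\zeta|<1$.* Put $a=(1-|\zeta|)/4$, $\vartheta=(1-3a)/(1-a)<1$ and $J=\lfloor an\rfloor$. For $1\le j<J$, (13) gives

$$|r_{j-1}|\le\vartheta\max(|r_j|,|r_{j+1}|).$$

Downward induction yields $|r_j|\le\vartheta^{(J-1-j)/2}\|r\|$ for $0\le j\le J$. Hence

$$1\le|r_0|+|r_1|\le2\vartheta^{(J-2)/2}H\Gamma.$$

*Case $|\zeta|=1$.* Put $J=\lfloor\sqrt n\rfloor$. By (13), $|r_0|\ge1-|r_1|/n$, and for $1\le j<J$,

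$$|r_j|\ge|r_{j-1}|-\frac Jn\big(|r_{j-1}|+|r_{j+1}|\big).$$

Thus $|r_j|\ge1-2J\|r\|/n$ for all $0\le j<J$. Summing gives $\|r\|\ge J-2\|r\|$, so $\Gamma\ge J/(3H)$. ∎

**Lemma A.6.** *If $\Gamma>1$, there are diagonal states $\rho_\pm$ and a diagonal observable with ideal values $\pm1$ such that*

$$\|g(\nu)(\rho_+-\rho_-)\|\le\frac4{\Gamma+1}.$$

*Here diagonal states are identified with distributions on $\mathbb F_2^n$, so this norm is the trace norm.*

*Proof.* The coefficients of $g(\nu)^{-1}$ sum to $1$. Its positive and negative parts therefore give

$$g(\nu)^{-1}=\tfrac{\Gamma+1}2\rho_+-\tfrac{\Gamma-1}2\rho_-,$$

where $\rho_\pm$ are distributions with disjoint supports. Let $\mathcal M$ equal $1$ on the support of $\rho_+$ and $-1$ elsewhere. By symmetry, all three depend only on Hamming weight. The $Z$ rotations fix both states, so the ideal values are $\pm1$. Multiplying the display by $g(\nu)$ and rearranging gives

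$$g(\nu)(\rho_+-\rho_-)=\tfrac2{\Gamma+1}\big(1-g(\nu)\rho_-\big),$$

and the last factor has norm at most $2$. ∎

*Proof of Theorem 3.3.* Draw $s(t)$ independently for each $t$ from the law in (3). This drift is stationary and has speed $v$, with $B=v$ and $\kappa=v^2/n$. Lemma A.5 applies with $\zeta=i\pi/v$. Take $\rho_\pm$ and $\mathcal M$ from Lemma A.6.

The level $s(t)$ at a data shot is independent of the protocol's past and of the levels at all other shots. The rotations fix diagonal states, and Pauli insertions commute with Pauli channels. Each data shot therefore delivers a fresh copy of $g(\nu)\rho_\pm$, conjugated by a known Pauli. All other shots can be simulated without the input.

A protocol with $N$ data shots is thus a measurement on $(g(\nu)\rho_\pm)^{\otimes N}$. By Helstrom's bound and subadditivity of the trace distance, its success probability for a uniformly random sign is at most $1/2+N/(\Gamma+1)$. Hence $N\ge\Gamma/6$. ∎

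*Proof of Corollary 3.4.* Let $s(t)$ be periodic with a uniformly random phase, so that it is stationary. In each period it rests at $0$, climbs to $4$ in steps of at most $v$, rests at $4$, and descends in the same way.

Let the two resting times tend to infinity, with ratio tending to $1:e^4$. The generating function of the marginal law converges locally uniformly to $(1+e^{4z})/(1+e^4)$, which vanishes at $i\pi/4$. By Hurwitz's theorem, some fixed choice of resting times gives a zero in the open unit disc. For this choice, Lemma A.5 gives $\Gamma=e^{\Omega(n)}$.

A predetermined rule $q$ has $A(q)=q\,g(\nu)$. By Lemma A.6, its means on $\rho_+$ and $\rho_-$ differ by at most $4\|q\|/(\Gamma+1)$. Bias at most $1/2$ forces this difference to be at least $1$. Its second moment $\|q\|^2$ is therefore at least $\Gamma^2/16$.

On the other hand, $\kappa=16/n\le\kappa(v)$ for large $n$, so Theorem 3.1 supplies the adaptive rule. ∎

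## A.5 Convergence

*Proof of Corollary 3.5.* As a function of one angle, $f_i$ is a combination of $1$, $\cos2\theta_j$ and $\sin2\theta_j$. This gives the parameter-shift identity [20]

$$\partial_jf_i(\theta)=f_i(\theta+\tfrac\pi4e_j)-f_i(\theta-\tfrac\pi4e_j).$$

First and second partial derivatives of $f_i$ are therefore bounded by $2$ and $4$. Every entry of the Hessian of $\mathcal L$ is then bounded by $24$, so $\nabla\mathcal L$ is $H$-Lipschitz with $H=24L$. Also $0\le\mathcal L\le4$.

Estimate each required value of $f_i$ by Theorem 3.2(a), in a fresh time window, with accuracy $\eta=\varepsilon^2/(384L)$. Clip the estimates to $[-1,1]$ and substitute them into

$$\partial_j\mathcal L=-\frac2{|\mathcal D|}\sum_i(y_i-f_i)\,\partial_jf_i.$$

The error in each coordinate is at most $16$ and has mean absolute value at most $12\eta$. Hence the estimated gradient $\widehat\nabla$ satisfies $\mathbb E\|\widehat\nabla-\nabla\mathcal L\|_2^2\le192L\eta=\varepsilon^2/2$.

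For the update $\theta^+=\theta-\widehat\nabla/H$, smoothness gives

$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\frac{\|\nabla\mathcal L(\theta)\|_2^2}{2H}+\frac{\|\widehat\nabla-\nabla\mathcal L(\theta)\|_2^2}{2H}.$$

Sum over $T=\lceil16H/\varepsilon^2\rceil$ steps. A uniformly chosen iterate satisfies $\mathbb E\|\nabla\mathcal L\|_2^2\le8H/T+\varepsilon^2/2\le\varepsilon^2$. The procedure makes at most $T|\mathcal D|(2L+1)$ calls to Algorithm 1, each of polynomial cost. ∎
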